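# A Size–Treewidth Tradeoff for Factor Graph Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang and Riley showed that a nonreentrant factor graph grammar (FGG) of size $n$ can be converted to a single factor graph with $O(n)$ factors, at the price of possibly large treewidth. We determine how far this conversion can be improved, up to polylogarithmic factors. There are FGGs with Boolean variables that generate only trees and have linear-time inference, but for which every conversion with $s$ factors and width $w$ satisfies $sw=\Omega(n^2/\log^{10}n)$. This holds even if the conversion may add hidden variables, copy factors, transform each copy arbitrarily, and approximate the sum–product within any fixed ratio. Conversely, for rules with boundedly many nodes, $O(n^2\log^3 n/w)$ factors suffice at every treewidth $w$ from about $\log^2 n$ to $n$.

## 1 Introduction

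A probability model with alternative structures, such as a grammar or a mixture of trees, is most naturally described by many graphs. Most inference methods expect just one. The usual remedy is to put all the alternatives into one graphical model and add variables that switch them on and off (Pynadath and Wellman, 1998; Smith and Eisner, 2008; Minka and Winn, 2008).

Chiang and Riley (2020) give a general form of this remedy. They introduce *factor graph grammars* (FGGs) and convert any nonreentrant FGG to a factor graph of linear size with the same sum–product. They note that the treewidth of the result may be as large as the number of nonterminals. Zhao et al. (2015) similarly bound from below the treewidth of their conversion from sum–product networks to Bayesian networks. Each observation concerns one construction. It leaves open whether another construction, free to copy factors and add hidden variables, could keep both size and treewidth small.

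Known lower bounds do not answer this question. Those for structured circuits (Pipatsrisawat and Darwiche, 2010; Amarilli et al., 2020; de Colnet and Mengel, 2021) give each input a single position, so they do not allow copying. The bound of Anderson et al. (2016) for oblivious algebraic branching programs allows copying and even subtraction, but it becomes trivial with logarithmically many copies of each input. The closest result we know is due to Razgon (2022), who allows polynomially many reads in a restricted class of monotone branching programs. His hard function is built on a complete graph, whereas we need one that is easy for a grammar and hard for every tree decomposition.

Here, we show that the product of size and treewidth is quadratic in the worst case, up to polylogarithmic factors. Our contributions are:

- We define a class of conversions that includes Chiang and Riley's and places no restriction on the hidden structure (§3).
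- We construct FGGs of size $n$ on which every such conversion with $s$ factors and width $w$ has $sw=\Omega(n^2/\log^{10}n)$ (§4). So linear size forces nearly linear width. At small width, nothing is much better than listing all the generated graphs.
- We give a conversion that matches this bound up to polylogarithmic factors, and that also applies to infinite variable domains (§5).

## 2 Background

This section fixes notation for factor graphs (§2.1), tree decompositions (§2.2), and FGGs (§2.3). Only the measure of width in Definition 2 is nonstandard. We write $[m]=\{1,\dots,m\}$ and $z^+=\max(z,0)$, and logarithms are to base 2. For a nonnegative function $g$ on a finite set, $g(B)$ is its sum over a subset $B$, and $\|g\|$ is its total sum.

### 2.1 Factor graphs

**Definition 1.** A *factor graph* $H$ is a finite hypergraph in which each node (*variable*) has a nonempty countable domain, and each edge (*factor*) has a nonnegative function of the values of its endpoints. An *assignment* $\xi$ gives a value to every variable, and its *weight* is the product of the values of the factors. The *sum–product* $Z_H$ is the total weight of all assignments.

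### 2.2 Tree decompositions

A *tree decomposition* of $H$ is a tree of *bags* of variables. Each factor is placed in one bag that contains its endpoints, and the bags containing any given variable form a nonempty subtree. The *separator* of a tree edge is the intersection of its two bags. The *treewidth* of $H$ is the least possible size of the largest bag, minus one.

Treewidth can be lowered artificially by merging many variables into one, so we count bits.

**Definition 2.** The *width* of $H$ is the least integer $w\ge1$ such that $H$ has a tree decomposition in which every bag has at most $2^w$ joint assignments.

For Boolean variables, the width is the treewidth plus one. For domains of polynomial size, it is at most a logarithmic factor larger than that.

### 2.3 Factor graph grammars

**Definition 3** (Chiang and Riley, 2020). An *FGG* $G$ has finite sets of *terminal* and *nonterminal* edge labels, a start nonterminal $\mathsf S$ with no endpoints, and finitely many rules $X\to R$. Here $X$ is a nonterminal, and $R$ is a hypergraph with one *external* node for each endpoint of $X$. Every node has a domain, and a map $F$ gives each terminal a nonnegative function.

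A *derivation* starts from $\mathsf S$ and replaces nonterminal edges by right-hand sides, identifying endpoints with external nodes, until only terminal edges remain. We view it as a tree of rules. Each derivation yields a factor graph, and $Z_G$ is the sum of their sum–products.

We write a rule as, for example, $X(x)\to f(x,x')\,Y(x')$, where $x$ is external and $x'$ is not. The *size* of $G$ is the number of rules plus the number of nodes and edges in their right-hand sides. An FGG is *nonreentrant* if no derivation rewrites the same nonterminal twice.

## 3 Conversions

We regard the rules and domains of an FGG as fixed and $F$ as variable, since $F$ holds the parameters and the evidence. A conversion should produce one hypergraph that works for every $F$.

**Definition 4.** A *conversion* of $G$ is a hypergraph $H$ with fixed domains, in which each factor *reads* a fixed set of terminals of $G$. The function of a factor is nonnegative and is determined by the restriction of $F$ to the terminals it reads. We require $Z_H=Z_G$ for all $F$. The number of *reads* is the number of pairs consisting of a factor and a terminal that it reads.

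- The conversion is *local* if every factor reads at most one terminal. The dependence on that terminal's function may be arbitrary.
- It is *polynomial* if every entry of every factor is a polynomial, with nonnegative coefficients, in the entries of the functions it reads.

An *approximate* conversion need only satisfy $Z_G/c\le Z_H\le cZ_G$ for all $F$, where $c$ may depend on $G$ and $H$.

Some limit on reading is necessary. Otherwise a single factor with no endpoints could read everything and take the value $Z_G$.

**Example 5.** The construction of Chiang and Riley (2020, §5.2) is a local conversion. Each terminal edge becomes a factor that equals the original when a switch is on and equals 1 otherwise. The remaining factors read nothing. A local conversion may also make many copies of a factor, and it may normalize them, take their roots, or compare their entries with thresholds.

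## 4 Lower Bound

**Theorem 6.** *For infinitely many $n$, there is a nonreentrant FGG $G$ of size $n$ with the following properties.*

1. *Its variables are Boolean, every right-hand side has at most two nodes, and it generates at most $n$ graphs, all of them trees.*
2. *Every local conversion of $G$, exact or approximate, with $s$ reads and width $w$ satisfies*
$$sw=\Omega(n^2/\log^{10}n).$$
3. *The same bound holds for every exact polynomial conversion in which each factor reads at most $n/\log^5 n$ terminals.*

A local conversion has at least as many factors as reads. Part 3 shows that precomputing large parts of the model does not help either. By part 1, the algorithm of Chiang and Riley (2020, §5.1) computes $Z_G$ directly in $O(n)$ operations.

**Corollary 7.** *For these grammars, a local conversion with $O(n)$ factors has width $\Omega(n/\log^{10}n)$. Variable elimination with explicit tables takes $\Omega(n^2/\log^{11}n)$ operations on every local conversion.*

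*Proof.* The first claim is immediate. For the second, variable elimination visits every factor, and at some step it enumerates at least $2^{w-1}$ assignments. Either $2^{w-1}\ge n^2$, or $w=O(\log n)$ and Theorem 6 bounds the number of factors. ∎

The idea behind Theorem 6 is as follows. All the generated trees have the same $N=q^L$ leaves, and at each of $L$ levels there are $q$ ways to group nodes into siblings (§4.1). We cut a tree decomposition of $H$ into small pieces. On average, a piece can serve only one of the $q$ groupings, so choosing the worst-served grouping gains a factor of $q$ at each level (§4.2). On the other hand, small width forces almost every group of siblings to be handled together inside a piece (§§4.3–4.4).

Cutting a computation into pieces is the standard route to time–space tradeoffs (Borodin and Cook, 1982). We also use the rectangle method for monotone computation (Jerrum and Snir, 1982; Bova et al., 2016), applied to independent sets as in Korhonen (2021). The new ingredients are the grammar, the accounting across levels, and the treatment of arbitrary local functions.

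### 4.1 The grammar

Fix a large integer $L$, and let
$$q=24L,\qquad N=q^L,\qquad M_j=q^{L-j},\qquad \epsilon=\frac1{10q^3}.$$

**Lemma 8.** *For every positive multiple $M$ of $q$, there are $q$ partitions of $[M]$ into blocks of size $q$ with the following property. Write $B_{a,i}$ for block $i$ of partition $a$. Then every $g:[M]\to[0,1]$ with $\|g\|\le\epsilon M$ satisfies*
$$\sum_{a\in[q]}\ \sum_{i\in[M/q]}\bigl(g(B_{a,i})-6\bigr)^+\le\|g\|.$$

*Proof.* Random partitions work. See Appendix A. ∎

Fix such partitions $B^j_{a,i}$ of $[M_j]$ for $0\le j<L$. A *site* at level $j\in\{0,\dots,L\}$ is a pair $(u,i)$ with $u\in[q]^j$ and $i\in[M_j]$. Every level has $N$ sites. The *children* of the site $(ua,i)$ at level $j+1$ are the sites $(u,i')$ with $i'\in B^j_{a,i}$. Sites at level 0 have no children.

The grammar $G$ has Boolean variables and the following rules:
$$
\begin{aligned}
\mathsf S&\to \mathit{root}_o()\ \mathsf X_{(o,1)}(x) &&\text{for } o\in[q]^L,\\
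\mathsf X_v(x)&\to \mathit{up}_v(x)\ \mathsf Y_v(x)&&\text{for every site } v,\\
\mathsf Y_v(x)&\to \mathit{down}_v(x)\prod_{c\text{ child of }v}\mathsf W_c(x)&&\text{for every site } v,\\
\mathsf W_v(x)&\to \mathit{edge}(x,x')\ \mathsf X_v(x')&&\text{for every site } v \text{ below level } L.
\end{aligned}
$$
The names in italics are terminals. Each rule has one terminal edge, so a factor of a local conversion may depend on an entire rule. The size of $G$ is $n=\Theta(qLN)=\Theta(q^2N)$.

A derivation is determined by the string $o$. It visits exactly once each site $(u,i)$ for which $u$ is a prefix of $o$, so $G$ is nonreentrant. The visited sites form a complete $q$-ary tree $\Gamma_o$. The derived graph is this tree, with unary factors at its nodes and the scalar weight $\mathit{root}_o$. This proves part 1 of Theorem 6.

Once $o$ is fixed, we write $V$ for the nodes of $\Gamma_o$ and $V_j$ for those at level $j$. We identify $V_j$ with $[M_j]$. The set $V_0$ does not depend on $o$.

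### 4.2 Choosing a tree

Let $H$ be a conversion as in part 2 or part 3, with $s$ reads and finite width $w$. Since $\epsilon N=\Theta(n/q^5)$ and $q=o(\log n)$, no factor reads more than $\epsilon N$ terminals when $L$ is large.

Fix a tree decomposition of $H$ that attains width $w$. By duplicating bags, we may assume that it has maximum degree 3 and at most one factor per bag. A *piece* is a connected set of bags. The *cut* of a partition into pieces is the set of tree edges that join different pieces.

In the next lemma, $g_{j,p}(v)$ should be thought of as the share of the subtree below $v$ that piece $p$ is able to handle.

**Lemma 9.** *There are a string $o\in[q]^L$, partitions $\mathcal P_0,\dots,\mathcal P_L$ into pieces with cuts $C_0\supseteq\dots\supseteq C_L$, and functions $g_{j,p}:V_j\to[0,1]$ for $p\in\mathcal P_j$, such that:*

1. *If $v\in V_0$ and a factor in $p\in\mathcal P_0$ reads $\mathit{up}_v$, then $g_{0,p}(v)=1$.*
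2. *If $p\in\mathcal P_j$ is contained in $p'\in\mathcal P_{j+1}$ and $v\in V_{j+1}$, then*
$$g_{j+1,p'}(v)\ge\frac1q\sum_{c\text{ child of }v}g_{j,p}(c)-\frac6q.$$
3. *$\|g_{j,p}\|\le\epsilon M_j$.*
4. *$|C_j|\le 60q^3sM_j/N^2$.*

*Proof.* We proceed in stages $j=0,\dots,L$. At the start of stage $j$, we have the first $j$ symbols of $o$ and a partition $\mathcal P_{j-1}$ whose pieces form a tree of maximum degree 3. We also have functions $h_{j,p}:[M_j]\to[0,1]$, for $p\in\mathcal P_{j-1}$, with
$$\|h_{j,p}\|\le\epsilon M_j,\qquad \sum_p\|h_{j,p}\|\le s/q^{2j}.\tag{1}$$
Initially, $\mathcal P_{-1}$ consists of the single bags, and $h_{0,p}(v)$ indicates whether the factor in $p$ reads $\mathit{up}_v$.

First, we merge pieces, in the manner of Frederickson (1997). Give piece $p$ the mass $\|h_{j,p}\|$. As long as possible, merge two adjacent pieces whose total mass is at most $\epsilon M_j$ and which do not both have degree 3. Masses add under merging, and the maximum degree stays at most 3. Call the result $\mathcal P_j$, and for $p'\in\mathcal P_j$ set
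$$g_{j,p'}=\min\Bigl(1,\sum_{p\in\mathcal P_{j-1},\ p\subseteq p'}h_{j,p}\Bigr).$$
This gives properties 1 and 3.

If $C_j$ is nonempty, the tree of pieces has two more leaves than nodes of degree 3. So it has fewer than $|C_j|/2$ nodes of degree 3, and fewer than $|C_j|/2$ edges between such nodes. Every other edge joins two pieces of total mass greater than $\epsilon M_j$. Each piece meets at most three edges, so
$$\epsilon M_j\,|C_j|/2\le 3s/q^{2j}=3sM_j^2/N^2.$$
This is property 4.

Next, if $j<L$, we choose the next symbol of $o$. For $p\in\mathcal P_j$ and $a\in[q]$, let
$$h^a_p(i)=\tfrac1q\bigl(g_{j,p}(B^j_{a,i})-6\bigr)^+\in[0,1].$$
Lemma 8 gives $\sum_a\|h_p^a\|\le\|g_{j,p}\|/q\le\epsilon M_{j+1}$. Summing over $p$ and averaging over $a$, some $a$ satisfies
$$\sum_p\|h^a_p\|\le q^{-2}\sum_p\|g_{j,p}\|\le s/q^{2j+2}.$$
Append this $a$ to $o$ and put $h_{j+1,p}=h^a_p$. Then (1) holds at stage $j+1$. Property 2 follows because $g_{j+1,p'}\ge h_{j+1,p}$ whenever $p\subseteq p'$. ∎

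### 4.3 Exponents

Fix the string $o$ from Lemma 9. Let $I\subseteq\{0,1\}^V$ consist of the indicator vectors of the independent sets of $\Gamma_o$. We restrict $F$ as follows:

- $F(\mathit{root}_o)=1$, and $F(\mathit{root}_{o'})=0$ for $o'\ne o$.
- $F(\mathit{edge})(x,x')=1-xx'$.
- The unary terminals of sites outside $V$ are constantly 1.

Then $Z_G$ is a weighted sum over $I$.

If $H$ only copies factors, each of its assignments contributes a monomial, and we can ask which factors supply which exponents. The next lemma recovers such exponents for every conversion under consideration. In general they may be fractional or negative.

Call a pair of assignments $(\eta,\eta')$ a *recombination* of $(\xi,\xi')$ if, on the endpoints of each factor, $(\eta,\eta')$ agrees with either $(\xi,\xi')$ or $(\xi',\xi)$.

**Lemma 10.** *Possibly after giving each factor one private variable, there are a finite set $\mathcal A$ of assignments of $H$ and vectors $\alpha_f(\xi)\in\mathbb R^V$, for factors $f$ and $\xi\in\mathcal A$, with the following properties. Write $\alpha=\sum_f\alpha_f$.*

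1. *The vector $\alpha_f(\xi)$ depends only on the values of the endpoints of $f$. Its coordinate $v$ is zero unless $f$ reads $\mathit{up}_v$.*
2. *Every recombination of two members of $\mathcal A$ consists of members of $\mathcal A$.*
3. *For all $\xi\in\mathcal A$ and adjacent $v,v'\in V$, we have $\alpha(\xi)_v\ge0$ and $\alpha(\xi)_v+\alpha(\xi)_{v'}\le1$.*
4. *For every $x\in I$, there is $\xi_x\in\mathcal A$ with $\alpha(\xi_x)=x$.*

*Proof.* See Appendix B. ∎

A private variable is added only to the bag of its factor. So every separator still has at most $2^w$ joint assignments.

### 4.4 Proof of Theorem 6

Suppose for contradiction that
$$sw\le N^2/(30q^6).\tag{2}$$

**Fixing the separators.** Draw $x\in I$ as follows. Mark each node of $\Gamma_o$ independently with probability $1/2$. Set $x_v=1$ iff $v$ is marked and its parent, if it has one, is not. Then $\Pr[x_v=1]\ge1/4$.

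List the edges of $C_0$ so that every $C_j$ is an initial segment. Go through the list, and fix the values on each separator to those that $\xi_x$ is most likely to take, conditional on the values fixed so far. Let $\mathcal R_j$ be the set of all $\xi\in\mathcal A$ that take the fixed values on the separators of $C_j$. Then
$$\mathcal R_0\subseteq\dots\subseteq\mathcal R_L,\qquad \Pr[\xi_x\in\mathcal R_j]\ge2^{-w|C_j|}.\tag{3}$$

**Most nodes are good.** Call $v\in V_{j+1}$ *good* if, for each $v'$ among $v$ and its children, some $x\in I$ has $\xi_x\in\mathcal R_j$ and $x_{v'}=1$. Otherwise $v$ is *bad*, and it has a witness $v'$ such that $\xi_x\in\mathcal R_j$ implies $x_{v'}=0$.

Suppose that $V_{j+1}$ has $\beta$ bad nodes. Choose at least $\beta/q$ of them, no two of which are siblings. The value of $x$ at the witness of $v$ depends only on the marks of $v$, its parent, and its children. These sets of marks are disjoint for the chosen nodes, so
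$$\Pr[\xi_x\in\mathcal R_j]\le(3/4)^{\beta/q}.$$
With (3), this gives $\beta\le3qw|C_j|$. By Lemma 9(4) and (2), the fraction of bad nodes in $V_{j+1}$ is
$$\beta/M_{j+1}\le180q^5sw/N^2\le6/q.\tag{4}$$
In particular, the root is good.

**The pieces vary independently.** For a piece $p$, let $\alpha_p$ be the sum of $\alpha_f$ over the factors in $p$. Take $\xi,\xi'\in\mathcal R_j$ and $p\in\mathcal P_j$. A variable that occurs both inside and outside $p$ lies in a separator of $C_j$, so $\xi$ and $\xi'$ agree on it. Exchanging their values on the variables of $p$ therefore gives a recombination, and both of its members lie in $\mathcal R_j$.

By repeating this exchange, we can take a different member of $\mathcal R_j$ on each piece and still obtain a member of $\mathcal R_j$. Hence:

> $(*)$ An assignment maximizes a linear function of $\alpha$ over $\mathcal R_j$ iff it maximizes the same function of $\alpha_p$ over $\mathcal R_j$ for every $p\in\mathcal P_j$.

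For $p\in\mathcal P_j$ and any $v\in V$, define
$$\mu_{j,p}(v)=\max_{\xi\in\mathcal R_j}\alpha_p(\xi)_v-\min_{\xi\in\mathcal R_j}\alpha_p(\xi)_v.$$
Because the pieces vary independently, these ranges add over any union of pieces of $\mathcal P_j$. We also have $0\le\alpha(\xi)_v\le1$ and $\mathcal R_j\subseteq\mathcal R_{j+1}$. It follows that
$$\sum_{p\in\mathcal P_j}\mu_{j,p}(v)\le1,\qquad \sum_{p\in\mathcal P_j,\ p\subseteq p'}\mu_{j,p}(v)\le\mu_{j+1,p'}(v)\quad\text{for }p'\in\mathcal P_{j+1}.\tag{5}$$

**A good node stays with its children.** Let $v\in V_{j+1}$ be good, and let $c$ be a child of $v$. There are $\xi,\xi'\in\mathcal R_j$ at which the coordinates $(v,c)$ of $\alpha$ equal $(1,0)$ and $(0,1)$, respectively. By Lemma 10(3):

- $\xi$ maximizes coordinate $v$ and minimizes coordinate $c$.
- $\xi'$ minimizes coordinate $v$ and maximizes coordinate $c$.
- Both maximize the sum of the two coordinates.

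By $(*)$, these statements also hold in every piece $p\in\mathcal P_j$. Therefore
$$\mu_{j,p}(v)=\alpha_p(\xi)_v-\alpha_p(\xi')_v=\alpha_p(\xi')_c-\alpha_p(\xi)_c=\mu_{j,p}(c).\tag{6}$$
Summing over $p$ gives $\sum_p\mu_{j,p}(v)=1$. Since $\sum_{p'}\mu_{j+1,p'}(v)\le1$, the second inequality in (5) is an equality for this $v$ and every $p'$.

**Climbing the tree.** For $v\in V_j$, let $\gamma_j(v)$ be the minimum of $g_{j,p}(v)$ over the pieces $p\in\mathcal P_j$ with $\mu_{j,p}(v)>0$. If there is no such piece, let $\gamma_j(v)=1$. By Lemmas 10(1) and 9(1), $\gamma_0(v)=1$ for every leaf $v$.

Let $v\in V_{j+1}$ be good, and suppose that $\mu_{j+1,p'}(v)>0$. By the equality in (5), some $p\in\mathcal P_j$ contained in $p'$ has $\mu_{j,p}(v)>0$. By (6), every child $c$ has $\mu_{j,p}(c)>0$, and so $g_{j,p}(c)\ge\gamma_j(c)$. Applying Lemma 9(2) to each such $p'$ gives
$$\gamma_{j+1}(v)\ge\frac1q\sum_{c\text{ child of }v}\gamma_j(c)-\frac6q.$$

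At bad nodes we use only $\gamma_{j+1}(v)\ge0$. By (4), the average of $\gamma_{j+1}$ over $V_{j+1}$ is then at least the average of $\gamma_j$ over $V_j$, minus $12/q$. Hence the root $v$ has
$$\gamma_L(v)\ge1-12L/q=1/2.$$
The root is good, so some $p\in\mathcal P_L$ has $\mu_{L,p}(v)>0$, and this piece has $g_{L,p}(v)\ge1/2$. But Lemma 9(3) says that $g_{L,p}(v)\le\epsilon$.

This contradiction shows that $sw>N^2/(30q^6)=\Omega(n^2/q^{10})$. Since $q=O(\log n)$, the theorem follows. ∎

## 5 Upper Bound

Chiang and Riley's construction has one copy of each rule and represents a whole derivation at once. We instead make several passes over the rules, and each pass carries out a small part of the derivation. Two standard devices keep the width small. We visit the smaller subtree first (Sethi and Ullman, 1970), and we check consistency by sorting (Gurevich and Shelah, 1989).

**Theorem 11.** *Let $G$ be a nonreentrant FGG of size $n$, in which every right-hand side has at most $k$ nodes and every nonterminal has at most $k$ endpoints. For every integer $b$ with $\log n\le b\le n$, there is an exact local conversion of $G$ with*
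$$O\bigl((k+\log n)\,n^2\log n\,/\,b\bigr)\text{ factors and treewidth }O\bigl((k+\log n)\,b\bigr).$$
*Each of its variables is Boolean or has the largest domain occurring in $G$.*

For fixed $k$, taking $b=\Theta(w/\log n)$ gives treewidth at most $w$ with $O(n^2\log^3n/w)$ factors. This works for every $w$ between a constant times $\log^2 n$ and $n$. For bounded domains, width and treewidth differ by at most a constant factor, so Theorem 6 is tight up to polylogarithmic factors throughout this range.

*Proof.* **Preparing the grammar.** Delete the rules that occur in no derivation. If none remain, then $Z_G=0$ and the claim is trivial. Identify every domain with a subset of the largest one, $\Omega$, and fix a default element of $\Omega$.

If a rule has more than two nonterminal edges, move all but one of them into a new rule. Its left-hand side is a fresh nonterminal attached to all nodes of the old right-hand side. Repeating this gives a nonreentrant FGG with $n'=O(n)$ rules, each with at most two nonterminal edges. The terminal edges and the sum–product are unchanged. By nonreentrancy, no nonterminal can reach itself, so we can number the rules with parents before children in every derivation.

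**Times.** Let $d(X)\le n'$ be the largest number of rules in a derivation from $X$. We give each node of a derivation tree a *time*. The root has time 0, and the only child of a node at time $t$ has time $t+1$. If there are two children, with nonterminals $Y$ and $Y'$, order them in a fixed way so that $d(Y)\le d(Y')$. Give them times $t+1$ and $t+1+d(Y)$.

Associate the interval $[t,t+d(X))$ with a node that rewrites $X$ at time $t$. The intervals of its children are disjoint subintervals that omit $t$. So all times are distinct and less than $n'$.

We claim that, for any $\tau$, at most $\log n'+2$ tree edges lead from a time less than $\tau$ to a time at least $\tau$. At most one such edge leads to a first or only child, because that child has time exactly $\tau$. For each of the other edges, the parent's interval contains $\tau-1$, so these parents lie on one branch. Each of them has time less than $\tau$, so it lies under the first child of the previous one. Thus $d$ at least halves from each to the next, which proves the claim.

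**Stations.** Split the rules into consecutive groups of at most $b$, using $\lceil n'/b\rceil$ groups. Create a *station* for each *pass* $i=0,\dots,\lceil n'/b\rceil-1$ and each group. Order the stations by pass and then by group. A rule used at time $t$ will be executed in pass $\lfloor t/b\rfloor$, at the station of its group. A child is then never executed at an earlier station than its parent.

A *ticket* consists of a time, a nonterminal, and $k$ elements of $\Omega$. These are the values of the nonterminal's endpoints, padded with the default element. There is also a *blank* ticket, whose time is $\infty$. A ticket is stored in $O(k+\log n)$ variables.

For each rule in its group, a station has a gadget with a Boolean switch, a time $t$, and a variable for each node of the right-hand side.

- If the switch is on, then $\lfloor t/b\rfloor$ must equal the station's pass, and each node's value must lie in its own domain. The gadget *consumes* the ticket for its left-hand side. It *produces* the tickets for its nonterminal edges, with times as above. Each terminal edge contributes its original factor.
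- If the switch is off, all the gadget's variables take default values, its tickets are blank, and its terminal edges contribute 1.

Before and after each station is a *bus*, shared with the neighboring station. It is a list of $2b+\lceil\log n'\rceil+3=O(b)$ tickets, constrained to be sorted by time. The first bus contains only the ticket for $\mathsf S$ at time 0, followed by blanks. The last bus is entirely blank. At each station we require the following equality of multisets of nonblank tickets:
$$\text{incoming bus}+\text{produced}=\text{outgoing bus}+\text{consumed}.\tag{7}$$

To enforce (7), pad both sides with blanks to the same length, sort both by time, and require equal results. We use sorting networks, which for $m$ inputs need only $O(\log m)$ layers of disjoint comparators (Ajtai et al., 1983). This test implies (7), and it is equivalent to (7) when the nonblank tickets on each side have distinct times.

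Each comparator, and each gadget apart from its terminal edges, is implemented as a deterministic circuit with $O(k+\log n)$ variables and 0/1-valued factors of bounded arity. The internal variables of these circuits are determined by their inputs.

**Correctness.** Take a derivation and an assignment of its derived graph. Switch on the corresponding gadgets, which are distinct by nonreentrancy. Put on each bus the tickets that have been produced but not yet consumed, counting the start ticket as produced.

These tickets fit. After a station in pass $i$, every outstanding ticket has time at least $ib$. At most $2b$ of them were produced in pass $i$. By the claim, at most $\log n'+2$ were produced in earlier passes. One more may be the start ticket. So all constraints hold, and the weight is that of the given assignment.

Conversely, take an assignment of $H$ that satisfies the constraints. Summing (7) over all stations shows that the consumed tickets are exactly the produced tickets together with the start ticket. Match equal tickets. Every active gadget except the one matched to the start ticket then has a parent with a smaller time, and every produced ticket is consumed once. So the active gadgets form one derivation, and the values on the tickets define an assignment of its derived graph.

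The times in this derivation are the ones defined above. They are distinct, so the matching was unique. The times determine which copy of each rule is active, and (7) and sortedness determine the buses. The correspondence is therefore a weight-preserving bijection, and $Z_H=Z_G$.

**Size and treewidth.** There are $O(n^2/b^2)$ stations, each with $O((k+\log n)\,b\log n)$ factors that read nothing. Each of the $O(n/b)$ passes also has $O(n)$ factors that read one terminal. This gives the stated number of factors.

For each station, make a path of bags, one for each layer of the sorting networks. Every bag contains the station's two buses, the circuits that check their order, and all its gadgets. It also contains the current layer of both networks, with that layer's inputs and outputs. Joining these paths in order gives a tree decomposition with bags of size $O((k+\log n)b)$. ∎

## 6 Conclusion

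An FGG can share substructures among many graphs without raising the cost of inference. A single factor graph cannot: in the worst case, the product of its size and width is quadratic in the size of the grammar, up to polylogarithmic factors. Chiang and Riley's conversion is therefore nearly optimal at its size.

Several questions remain. Our bounds differ by a factor of $\log^{13}n$. The hard grammars rely on random partitions, and it would be useful to know the tradeoff for specific families, such as a PCFG restricted to one sentence. Finally, our proof uses nonnegativity, and we do not know whether negative entries allow smaller conversions.

## Broader Impact

These results may help designers of inference systems decide when to work with a grammar directly and when to compile it to a factor graph. The work is mathematical, and we foresee no direct harm from it.

## A Proof of Lemma 8

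The first step is the usual probabilistic construction of a lossless expander (see Capalbo et al., 2002, for background). Choose $q$ independent uniform permutations of $[M]$, and cut each into consecutive blocks of size $q$. There are $M$ blocks in all. Let $r_0=\lceil M/(20q^3)\rceil$. We show that, with positive probability,
$$\text{any } r\le r_0 \text{ blocks cover at least } (q-3)r \text{ points.}\tag{8}$$

This is trivial for $r=1$. If $2\le r\le r_0$, then $r\le M/(10q^3)$. Fix $r$ block positions and reveal their $qr$ entries one at a time. Each entry is uniform over at least $M-qr\ge M/2$ values. So, conditional on the earlier entries, it repeats one of them with probability at most $2qr/M$. The probability that some $r$ blocks have at least $3r$ repeats is therefore at most
$$\binom Mr\binom{qr}{3r}\Bigl(\frac{2qr}M\Bigr)^{3r}\le\Bigl(\frac{8e^4}{27}\cdot\frac{q^6r^2}{M^2}\Bigr)^r\le6^{-r}.$$
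These probabilities sum to less than 1, so we can fix partitions that satisfy (8).

Now let $g:[M]\to[0,1]$ have $\|g\|\le\epsilon M$. For any collection $\mathcal B$ of $r\le r_0$ blocks,
$$\sum_{B\in\mathcal B}g(B)\le\|g\|+3r.\tag{9}$$
Indeed, the first occurrences of points contribute at most $\|g\|$, and each of the at most $3r$ repeats contributes at most 1.

Call a block *heavy* if $g(B)>6$. If there were at least $r_0$ heavy blocks, applying (9) to $r_0$ of them would give $\|g\|>3r_0>\epsilon M$. So there are fewer than $r_0$. Applying (9) to all of them gives $\sum_{B\text{ heavy}}(g(B)-6)\le\|g\|$. ∎

## B Proof of Lemma 10

### B.1 Polynomial conversions

For $v\in V$, let $F(\mathit{down}_v)$ be constantly 1, and let $F(\mathit{up}_v)$ take the values 1 at 0 and $\theta_v$ at 1. Then $Z_G=\sum_{x\in I}\theta^x$, and every entry of every factor of $H$ is a polynomial in $\theta$ with nonnegative coefficients.

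Give each factor a private variable that selects one of the monomials occurring in its table. Let $\mathcal A$ consist of the assignments under which every factor's selected monomial has a positive coefficient in the selected entry. Let $\alpha_f(\xi)$ be the exponent vector of the monomial selected by $f$. Properties 1 and 2 are immediate.

The polynomial $Z_H$ is a sum of positive multiples of $\theta^{\alpha(\xi)}$ over $\xi\in\mathcal A$. It equals $Z_G$, so $\alpha(\mathcal A)=I$. This gives properties 3 and 4.

### B.2 Local conversions

A factor of a local conversion can inspect one weight in any way it likes, but it cannot compare two. This is why each site has two unary terminals.

Let $K$ be the set of terminals $\mathit{up}_v$ and $\mathit{down}_v$ for $v\in V$. For $\lambda\in\mathbb N^K$, set
$$F(\mathit{up}_v)(x)=2^{\lambda_{\mathit{up}_v}x},\qquad F(\mathit{down}_v)(x)=2^{-\lambda_{\mathit{down}_v}x}.$$
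Below, $O(1)$ denotes a quantity bounded independently of $\lambda$.

**Growth rates.** If $f$ reads $\kappa\in K$, let $\ell_{f,\xi}(z)\in\mathbb R\cup\{-\infty\}$ be the logarithm of its value under $\xi$ when $\lambda_\kappa=z$. All other factors are independent of $\lambda$. There are finitely many pairs $(f,\xi)$, so there is an infinite set $\Lambda$ of positive integers on which each $\ell_{f,\xi}$ is either always finite or always $-\infty$.

Call $\xi$ *live* if all factors are positive under $\xi$ for $\lambda\in\Lambda^K$. Every other assignment has weight 0 for all such $\lambda$. For live $\xi$, let $\ell_{\kappa,\xi}$ be the sum of $\ell_{f,\xi}$ over the factors that read $\kappa$.

Both $Z_H$ and $Z_G$ are sums of a fixed number of nonnegative terms, and their ratio is bounded above and below. So for $\lambda\in\Lambda^K$,
$$\max_{\xi\text{ live}}\ \sum_{\kappa\in K}\ell_{\kappa,\xi}(\lambda_\kappa)=\max_{x\in I}\ \sum_{v\in V}x_v\bigl(\lambda_{\mathit{up}_v}-\lambda_{\mathit{down}_v}\bigr)+O(1).\tag{10}$$

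Replace $\Lambda$ by an infinite subset along which all the limits
$$\sigma_\kappa(\xi)=\lim_{z\to\infty}\ell_{\kappa,\xi}(z)/z\in[-\infty,\infty]$$
exist. In (10), set one or two parameters equal to $z$, hold the others fixed, and let $z\to\infty$. For every live $\xi$ and adjacent $v,v'$, we obtain
$$\sigma_{\mathit{up}_v}\le1,\qquad\sigma_{\mathit{down}_v}\le0,\qquad\sigma_{\mathit{up}_v}+\sigma_{\mathit{down}_v}\le0,\qquad\sigma_{\mathit{up}_v}+\sigma_{\mathit{up}_{v'}}\le1.\tag{11}$$

**Properties 1 and 3.** Let $\mathcal A$ be the set of live $\xi$ such that $\sigma_{\mathit{up}_v}(\xi)+\sigma_{\mathit{down}_v}(\xi)=0$ for all $v$. By (11), all the limits are finite on $\mathcal A$, and $\sigma_{\mathit{up}_v}\ge0$ there.

An individual factor need not have a finite growth rate, so we extend the notion linearly. Consider the finite-dimensional space of real functions on $\Lambda$ spanned by the finite $\ell_{f,\xi}$. On the subspace where $\lim\ell(z)/z$ exists and is finite, this limit is a linear functional. Extend it to a linear functional $\varphi$ on the whole space.

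Define $\alpha_f(\xi)_v=\varphi(\ell_{f,\xi})$ if $f$ reads $\mathit{up}_v$, and $\alpha_f(\xi)_v=0$ otherwise. Property 1 holds by definition. By linearity, $\alpha(\xi)_v=\sigma_{\mathit{up}_v}(\xi)$ for $\xi\in\mathcal A$, so property 3 follows from (11).

**Property 2.** Let $(\eta,\eta')$ be a recombination of $\xi,\xi'\in\mathcal A$. Both $\eta$ and $\eta'$ are live, and
$$\ell_{\kappa,\eta}+\ell_{\kappa,\eta'}=\ell_{\kappa,\xi}+\ell_{\kappa,\xi'}\quad\text{for all }\kappa\in K.$$
So the values of $\sigma_{\mathit{up}_v}+\sigma_{\mathit{down}_v}$ at $\eta$ and at $\eta'$ add up to 0. By (11), neither value is positive, so both are 0.

**Property 4.** Fix $x\in I$. Order $K$ so that $\mathit{up}_v$ comes after $\mathit{down}_v$ iff $x_v=1$. Each $|K|$-element subset of $\Lambda$, listed in increasing order, defines a vector $\lambda$. For this vector, $\lambda_{\mathit{up}_v}-\lambda_{\mathit{down}_v}$ is positive when $x_v=1$ and negative otherwise. So $x$ attains the maximum on the right of (10).

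Color the subset by an assignment that attains the maximum on the left. Ramsey's theorem (1930) says that if the $r$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $r$-element subsets of one color. Let $\Lambda_x\subseteq\Lambda$ be such a set, and let $\xi_x$ be its color. Define
$$\delta_{\mathit{up}_v}(z)=\ell_{\mathit{up}_v,\xi_x}(z)-x_vz,\qquad\delta_{\mathit{down}_v}(z)=\ell_{\mathit{down}_v,\xi_x}(z)+x_vz.$$
By (10), $\sum_\kappa\delta_\kappa(\lambda_\kappa)=O(1)$ over all increasing tuples $\lambda$ from $\Lambda_x$.

Take any $\kappa\in K$ and any two elements $z,z'$ of $\Lambda_x$ beyond its first $|K|$. There are two increasing tuples that have $z$ and $z'$ in position $\kappa$ and agree elsewhere. Subtracting gives $\delta_\kappa(z)-\delta_\kappa(z')=O(1)$, so every $\delta_\kappa$ is bounded on $\Lambda_x$.

It follows that $\sigma_{\mathit{up}_v}(\xi_x)=x_v$ and $\sigma_{\mathit{down}_v}(\xi_x)=-x_v$. Hence $\xi_x\in\mathcal A$ and $\alpha(\xi_x)=x$. ∎
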